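# Distribution-free change-point detection with the kernel covariances of both windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel change-point detectors compare moments of $L$ features over a reference window and a test window. We study a statistic $G$ given by one generalized eigendecomposition of the two second-moment matrices, and prove that it obeys the method of types as if the data took about $L$ values. For exchangeable data, with no moment assumption, $\log \mathsf P(G\ge x)\le -x+O(L\log(2+x/L))$ for all window lengths. Conversely, consider any non-randomized $p$-value computed from the same moments and valid for all i.i.d. laws on $\mathbb R^L$. On every data set of size $n$ it is at least $e^{-G}(2n)^{-6(L+1)}$, and it is at least $(2n)^{-5(L+1)}$ if it ignores the test covariance. For independent data with one change, and a vanishing false alarm rate, we obtain a detector with first-order optimal delay. With a fixed dictionary, optimality is in the worst case over feature laws with given means and nonsingular covariances. With a full Gaussian kernel of any fixed bandwidth, it holds for every fixed pair of laws on $\mathbb R^k$.

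## 1. Introduction

A change-point is an instant at which the law of a data stream switches from $p_0$ to $p_1$. An online detector should report it quickly while raising few false alarms. When both laws are known, and false alarms occur once every $\gamma$ samples on average, the best delay is asymptotically $\log\gamma/\mathrm{KL}(p_1\|p_0)$ [2]. When the laws are unknown but the alphabet is finite, two windows can be compared by the *method of types*. The likelihood ratio statistic of the two histograms has null tail $e^{-x}$ up to a polynomial factor, whatever the law, and no valid test does substantially better [4, 5, 6].

Kernel detectors replace histograms by moments of features, and can be classified by the moments they use. Methods based on the Maximum Mean Discrepancy (MMD) compare means [7, 8, 9]. The detector of [9] is minimax optimal up to logarithmic factors when the change is measured by MMD, but $1/\mathrm{MMD}^2$ can exceed $1/\mathrm{KL}$ by an arbitrarily large factor. The kernel Fisher discriminant [10] and the relative density-ratio method RuLSIF [11] also use one fixed combination of the second moments of the two windows.

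The NOUGAT algorithm of Ferrari, Richard, Bourrier and Bouchikhi [1] uses the two means and the second moments of the reference window. Its threshold rests on an independence assumption and a Gaussian approximation. That paper leaves open how to select the kernel, and whether to use a symmetric statistic that includes the covariance of the test window. Behind the second question lies a basic one: how much evidence of a change do the means and covariances of two windows contain?

This paper answers that question up to an additive term $O(L\log n)$, for rules valid under all laws of the features. After defining the statistic $G$ (Section 2), we analyze it without and with a change (Section 3) and compare it with other rules (Section 4). The contributions are as follows.

- **False alarms.** Under exchangeability alone, $G$ satisfies finite-sample tail bounds with the exact exponent $e^{-x}$. The price of the dictionary is linear in $L$ up to a logarithm, although $G$ depends on about $L^2$ moments (Proposition 2).
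- **Optimality on every data set.** No non-randomized rule based on the same moments and valid for all i.i.d. feature laws reports more than $G+O(L\log n)$ nats of evidence. Without the test covariance, no such rule reports more than $O(L\log n)$ (Proposition 5).
- **Delay.** For independent data and a fixed change, the detector is first-order optimal. With a dictionary this holds in the worst case over feature laws with given nondegenerate moments. With the full Gaussian kernel it holds for every pair of laws, whatever the bandwidth (Propositions 4 and 6).
- **Error exponents.** With the full Gaussian kernel and proportional windows, the test attains the optimal trade-off between the two error exponents (Proposition 7).

## 2. The symmetric detector

In this section we define the statistic, give its closed form and describe the online algorithm. We then discuss related works.

### 2.1. Problem formulation

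Consider two disjoint windows with $N_{\rm ref}\ge1$ and $N_{\rm test}\ge1$ observations. Put $n=N_{\rm ref}+N_{\rm test}$ and $\pi=N_{\rm test}/n$. Each observation $y$ is mapped to a feature $\phi(y)$, and $\nu$ is a ridge parameter. We treat two settings.

- **(D) Dictionary.** The map $\phi$ is fixed and measurable with values in $\mathbb R^L$, and $\nu=0$. An example is $\phi(y)=(\kappa(y,y_{\omega_i}))_{i\le L}$ for a dictionary chosen beforehand.
- **(K) Full kernel.** Here $y\in\mathbb R^k$, $\kappa$ is a Gaussian kernel of any fixed bandwidth, $\phi(y)=\kappa(\cdot,y)$ lies in its reproducing kernel Hilbert space $\mathcal H$, and $\nu>0$ is fixed.

Let $v(y)=(1,\phi(y))$, $e_0=(1,0)$ and $I_0=I-e_0e_0^\top$. The windows are summarized by

$$A=\sum_{\rm test}v(y_i)v(y_i)^\top+\nu I_0,\qquad B=\sum_{\rm ref}v(y_i)v(y_i)^\top+\nu I_0 .$$

We write $\mathrm{Ent}(x)$ for the binary entropy and $\mathrm{kl}(x\|\pi)$ for the binary relative entropy, both in nats.

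### 2.2. Density-ratio estimation on both windows

For $s\in(0,1)$ and laws $p_0,p_1$ under which $\phi$ has finite second moments, define

$$\chi_s=\sup_{g=w^\top v}\big\{2\mathsf E_{p_1}g-2\mathsf E_{p_0}g-s\,\mathsf E_{p_1}g^2-(1-s)\,\mathsf E_{p_0}g^2\big\}.\tag{1}$$

The endpoint $s=0$ is the criterion of [1], where $g$ fits $p_1/p_0-1$. We use all values of $s$ at once:

$$\mathcal J(a,b)=\int_0^1\min\{(1-s)a,\ sb\}\,\chi_s\,ds,\qquad 0<a<\infty,\quad 0<b\le\infty .\tag{2}$$

If $g$ ranges over all of $L^2(p_0+p_1)$, then (1) becomes $\chi_s^*=\int (p_1-p_0)^2/(sp_1+(1-s)p_0)$. Let $\mathcal J^*$ be the corresponding value of (2). The integrand of $\chi_s^*$ is the second derivative in $s$ of $x_s\log x_s$, where $x_s=sp_1+(1-s)p_0$. Two integrations by parts therefore give

$$\mathcal J^*(a,b)=a\,\mathrm{KL}(p_1\|\bar p)+b\,\mathrm{KL}(p_0\|\bar p),\qquad \mathcal J^*(a,\infty)=a\,\mathrm{KL}(p_1\|p_0),\tag{3}$$

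with $\bar p=(ap_1+bp_0)/(a+b)$. In setting (K), $\mathcal H$ is dense in $L^2$ of every finite Borel measure on $\mathbb R^k$ [24, Theorem 4.63]. Hence $\mathcal J=\mathcal J^*$ in that setting.

The detection statistic is the empirical version of (2):

$$G=\int_0^1\min\{(1-s)N_{\rm test},\ sN_{\rm ref}\}\,\hat\chi_s\,ds,\tag{4}$$

$$\hat\chi_s=\sup_w\Big\{2w^\top\Big(\frac{A}{N_{\rm test}}-\frac{B}{N_{\rm ref}}\Big)e_0-w^\top\Big(\frac{sA}{N_{\rm test}}+\frac{(1-s)B}{N_{\rm ref}}\Big)w\Big\}.$$

It is unchanged when the two windows are swapped. In setting (K), the component of $w$ in $\mathcal H$ orthogonal to the $n$ observed features only adds a penalty and can be dropped. Thus $A$ and $B$ can always be treated as $d\times d$ matrices, with $d=L+1$ in (D) and $d\le n+1$ in (K).

### 2.3. Closed form

Let $A,B$ be any positive semidefinite matrices and $M=A+B$. Diagonalizing $M^{-1/2}AM^{-1/2}$ on the range of $M$ gives linearly independent vectors $u_j$ and numbers $\zeta_j\in[0,1]$ with

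$$A=\sum_j\zeta_ju_ju_j^\top,\qquad B=\sum_j(1-\zeta_j)u_ju_j^\top.\tag{5}$$

Put $c_j=(e_0^\top u_j)^2$, $a_j=c_j\zeta_j$ and $b_j=c_j(1-\zeta_j)$. Then $\sum a_j=e_0^\top Ae_0$ and $\sum b_j=e_0^\top Be_0$.

Suppose these two sums are $N_{\rm test}$ and $N_{\rm ref}$, as they are for our data. The numbers $w^\top u_j$ are free coordinates. Maximizing over each of them shows that $\hat\chi_s$ equals $\chi_s^*$ for the probability vectors $(a_j/N_{\rm test})$ and $(b_j/N_{\rm ref})$. By (3),

$$G=\sum_jc_j\,\mathrm{kl}(\zeta_j\|\pi)=n\,\mathrm{Ent}(\pi)-\ell(A,B),\qquad \ell(A,B):=\sum_jc_j\,\mathrm{Ent}(\zeta_j).\tag{6}$$

So $G$ is the log-likelihood ratio of a contingency table with rows $(a_j)$ and $(b_j)$. Its cells depend on the labels and need not correspond to subsets of the data. The classical counting argument therefore does not apply.

We shall also use a variational form of $\ell$. For $r\in(0,1]$ let

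$$J_r(A,B)=\min_w\big\{(e_0-w)^\top A(e_0-w)+r\,w^\top Bw\big\}.$$

The same coordinates give $J_r(A,B)=\sum_jc_j\,r\zeta_j(1-\zeta_j)/(\zeta_j+r(1-\zeta_j))$, with a minimizer that is continuous in $r$. Integrating,

$$\ell(A,B)=\int_0^1\big[J_r(A,B)+J_r(B,A)\big]\frac{dr}{r}.\tag{7}$$

In particular, $\ell$ is concave, homogeneous of degree one, and nondecreasing in each argument.

### 2.4. Algorithm

Let $K$ be the Gram matrix of the $n$ observations. We shall prove that

$$\mathfrak p=\Lambda e^{-G},\qquad \Lambda=\begin{cases}\sqrt{2n}\,\binom{n+L+1}{L+1}&\text{in (D)},\\[2pt] (2n)^{3/2}\det\big(I+K/(2\nu)\big)&\text{in (K)},\end{cases}\tag{8}$$

is a $p$-value. Given $\gamma$, choose an integer $m\le(\log\gamma)^{1/6}$ that tends to infinity with $\gamma$, as slowly as desired.

> **Algorithm 1.** Cut the stream into blocks of $\lceil(\log\gamma)/m\rceil$ samples. At the end of each block, do the following for all $1\le i,j\le m^2$ for which enough data exist.
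>
> 1. Take the last $i$ blocks as the test window.
> 2. Skip one block, and take the $j$ preceding blocks as the reference window.
> 3. Compute $\mathfrak p$ from (5), (6) and (8), and flag a change if $\mathfrak p\le1/(\gamma m^4)$.

Let $T_\gamma$ be the first alarm time. In setting (D) the algorithm stores $O(m^2)$ matrices and no observations. For fixed $L$ and large $\gamma$ its amortized cost is $O(L^2)$ per sample, the same order as NOUGAT. In setting (K) it stores the observations of the last $O(m^2)$ blocks.

### 2.5. Related works

The divergence behind $G$ is not new. Its description as the least divergence compatible with given moment matrices comes from Matsumoto's maximal $f$-divergences [14] and from Bach [12]. The case $L=1$ is in [15]. Bach [13] estimates relative entropy through a continuum of least-squares problems like (1). To our knowledge, the null bounds and the pointwise converse proved here are new.

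For indicator features, Proposition 2 reduces to the method of types and to a bound of the kind proved by Agrawal [16]. Bounds with a dimension or log-determinant term are known for self-normalized *quadratic* statistics [17, 18], but these statistics do not converge to a relative entropy. Log-determinant bounds are also known for Bayesian kernel logistic regression [19], which needs the raw data rather than their moments. Our proof borrows from universal prediction the idea of normalizing one label at a time and paying a leverage score, as in [20].

Zhu, Chen, Chen and Yang [21] showed that MMD tests have the optimal miss exponent at a *fixed* level. Change detection needs levels that are exponentially small in the window length. That regime has been approached on general spaces by refining partitions [22] or by smoothing [23]. We reach it with a closed-form statistic and a fixed kernel. Minimax separation rates at a fixed level [26] are a different question, which we do not address.

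## 3. Theoretical analysis

In this section we analyze $G$ in the absence and in the presence of a change-point. Each derivation is followed by the statement that it proves.

### 3.1. Behavior under the null hypothesis

#### 3.1.1. Adding one observation

We first show that $\ell$ behaves as a code length for the window labels. Let $A,B$ be positive semidefinite, $M=A+B$, and let $v$ satisfy $e_0^\top v=1$. Define

$$\Delta_1=\ell(A+vv^\top,B)-\ell(A,B),\qquad\Delta_0=\ell(A,B+vv^\top)-\ell(A,B).$$

Let $\tau=v^\top(M+vv^\top)^{+}v\in(0,1]$ be the leverage of $v$, where $+$ denotes the pseudo-inverse. We claim that

$$e^{-\Delta_1}+e^{-\Delta_0}\le1+\tau.\tag{9}$$

If $\tau=1$, this follows from $\Delta_0,\Delta_1\ge0$. Otherwise put $\lambda=\tau/(1-\tau)$. The Cauchy–Schwarz inequality gives $(w^\top v)^2\le\tau\,w^\top(M+vv^\top)w$, that is,

$$(w^\top v)^2\le\lambda\,w^\top Mw\quad\text{for all }w.$$

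Fix $r\in(0,1]$ and let $w_*$ be a minimizer in $J_r(A,B)$. Write $\theta=w^\top v$ and $\theta_*=w_*^\top v$. Since $A+rB\succeq rM$, the objective defining $J_r(A,B)$ equals

$$J_r(A,B)+(w-w_*)^\top(A+rB)(w-w_*)\ \ge\ J_r(A,B)+\frac r\lambda(\theta-\theta_*)^2 .$$

Adding $vv^\top$ to $A$ adds $(1-\theta)^2$ to this objective, and adding it to $B$ adds $r\theta^2$. For positive $\alpha_1,\alpha_2$ we have

$$\min_\theta\{\alpha_1(\theta-\theta_1)^2+\alpha_2(\theta-\theta_2)^2\}=\frac{(\theta_1-\theta_2)^2}{1/\alpha_1+1/\alpha_2}.\tag{10}$$

It follows that

$$J_r(A+vv^\top,B)-J_r(A,B)\ge\frac{r(1-\theta_*)^2}{r+\lambda},\qquad J_r(A,B+vv^\top)-J_r(A,B)\ge\frac{r\theta_*^2}{1+\lambda}.$$

Average these inequalities with weights $x$ and $1-x$, where $x\in(0,1)$. By (10), applied now to $\theta_*$, the average of the right-hand sides is at least

$$\frac{r\,x(1-x)}{x+r(1-x)+\lambda}.$$

The integral of this expression against $dr/r$ over $(0,1)$ is $x\log\frac{1+\lambda}{x+\lambda}$. The term $J_r(B,A)$ of (7) is treated in the same way, with $1-x$ in place of $x$. Hence

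$$x\Delta_1+(1-x)\Delta_0\ge x\log\frac{1+\lambda}{x+\lambda}+(1-x)\log\frac{1+\lambda}{1-x+\lambda}.$$

Now take $x=e^{-\Delta_1}/(e^{-\Delta_1}+e^{-\Delta_0})$. By concavity of the logarithm,

$$\begin{aligned}\log(e^{-\Delta_1}+e^{-\Delta_0})&=\mathrm{Ent}(x)-x\Delta_1-(1-x)\Delta_0\\&\le x\log\frac{x+\lambda}{x}+(1-x)\log\frac{1-x+\lambda}{1-x}-\log(1+\lambda)\\&\le\log\frac{1+2\lambda}{1+\lambda}=\log(1+\tau).\end{aligned}$$

This proves (9). The bound depends on $A+B$ only, so it does not depend on how the earlier points were labeled. We may therefore sum over the last label, then over the previous one, and so on. This gives the central inequality of the paper.

**Proposition 1.** *Let $A_0,B_0$ be positive semidefinite, and let $v_1,\dots,v_n$ satisfy $e_0^\top v_i=1$. Put $M_i=A_0+B_0+\sum_{j\le i}v_jv_j^\top$ and $\tau_i=v_i^\top M_i^+v_i$. Then*

$$\sum_{z\in\{0,1\}^n}\exp\Big\{\ell(A_0,B_0)-\ell\Big(A_0+\sum_iz_iv_iv_i^\top,\ B_0+\sum_i(1-z_i)v_iv_i^\top\Big)\Big\}\le\prod_{i=1}^n(1+\tau_i).$$

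#### 3.1.2. False alarm probability

Fix the $n$ observations and take $A_0=B_0=\nu I_0$, so that $\ell(A_0,B_0)=0$. The left-hand side in Proposition 1 does not depend on the order of the points, which we are free to choose.

*Setting (D).* The leverages of any $i$ vectors, relative to the sum of their outer products, add up to at most $d$. One of them is thus at most $d/i$. Put that vector in position $i$, for $i=n,n-1,\dots,1$. Then

$$\prod_i(1+\tau_i)\le\prod_i(1+d/i)=\binom{n+d}{d}.$$

*Setting (K).* The matrix $M_1$ is invertible, and for $i\ge2$,

$$1+\tau_i\le\frac1{1-\tau_i}=\frac{\det M_i}{\det M_{i-1}}.\tag{11}$$

Taking Schur complements of the first entry gives $\det M_1=\det(2\nu I)$ and $\det M_n\le n\det(2\nu I+\sum_i\phi(y_i)\phi(y_i)^\top)$. Therefore $\prod_i(1+\tau_i)\le2n\det(I+K/(2\nu))$.

In both settings, $\sum_ze^{-\ell}\le\Lambda/\sqrt{2n}$.

If the observations are exchangeable, we may permute them at random without changing their law. This leaves $\Lambda$ unchanged and makes $z$ uniform among the labelings with $N_{\rm test}$ ones. There are at least $e^{n\mathrm{Ent}(\pi)}/\sqrt{2n}$ such labelings [6, Lemma 17.5.1]. By (6), the average of $e^G$ over them is at most $\Lambda$. Markov's inequality then shows that $\mathfrak p$ is a $p$-value.

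Let $\mathcal C_\gamma$ be the class of stopping times $T$ such that $\mathsf P(T=t)\le1/\gamma$ for every $t$ and every i.i.d. law. Their mean time to false alarm is at least $\gamma/2$. A union bound over the $m^4$ pairs of windows shows that $T_\gamma\in\mathcal C_\gamma$.

Another choice of $A_0,B_0$ removes the dependence on $n$ altogether. This computation is in Appendix A. Together, these arguments give the following result.

**Proposition 2.** *Assume only that the $n$ observations are exchangeable.*

*(i) In settings (D) and (K), $\mathsf E[e^G/\Lambda]\le1$ and $\mathsf P(\mathfrak p\le\alpha)\le\alpha$ for all $\alpha>0$. Consequently $T_\gamma\in\mathcal C_\gamma$.*

*(ii) In setting (D), for all window lengths and all $x\ge1$,*

$$\mathsf P\big(G\ge(L+2)x\big)\le\big(8x\log(ex)\,e^{-x}\big)^{L+2}.\tag{12}$$

Neither the exponential rate nor the linear order in $L$ in (12) can be improved. Indeed, for indicators of a partition into $L+1$ cells of positive probability, $2G$ converges in law to $\chi^2_L$ as both windows grow.

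### 3.2. Behavior in the presence of a change-point

From now on the observations are independent, with law $p_0$ up to time $t_0$ and law $p_1$ afterwards. In setting (D) we assume that $\phi$ has finite second moments under both laws.

#### 3.2.1. Mean and mean square analysis

Consider setting (D), with the reference window drawn from $p_0$ and the test window from $p_1$. Applying (6) to the expected matrices gives

$$\bar G:=\mathcal J(N_{\rm test},N_{\rm ref})=n\,\mathrm{Ent}(\pi)-\bar\ell,\qquad\bar\ell=\ell(\mathsf EA,\mathsf EB).$$

In (7), replace the minimizers for $(A,B)$ by those for $(\mathsf EA,\mathsf EB)$. This yields

$$\ell(A,B)\le X:=\sum_{\rm test}f_1(y_i)+\sum_{\rm ref}f_0(y_i),\qquad\mathsf EX=\bar\ell,$$

where $f_0,f_1$ are deterministic integrals of squares of functions $w^\top v$. Thus $\bar G-G\le X-\mathsf EX$.

Suppose also that $\mathsf Eg^4\le\varrho\,(\mathsf Eg^2)^2$ for all $g=w^\top v$, under both laws. Minkowski's inequality gives $\mathsf E_{p_i}f_i^2\le\varrho\,(\mathsf E_{p_i}f_i)^2$. With $N=\min(N_{\rm ref},N_{\rm test})$, it follows that $\operatorname{var}X\le\varrho\,\bar\ell^{\,2}/N$. Finally, $\bar\ell\le n\,\mathrm{Ent}(\pi)\le N\log(en/N)$. We obtain bounds with no explicit dependence on $L$.

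**Proposition 3.** *In setting (D), with independent windows drawn from $p_0$ and $p_1$ and finite second moments, $\mathsf EG\ge\bar G$. Under the fourth-moment condition above,*

$$\mathsf E(\bar G-G)_+^2\le\varrho\,N\log^2(en/N).$$

#### 3.2.2. Detection delay

Fix $p_0,p_1$ and consider the regime

$$\gamma\to\infty,\qquad t_0/\log\gamma\to\beta\in(0,\infty],\qquad t_0=o(\gamma).\tag{13}$$

The parameter $\beta$ measures the amount of pre-change data. Define

$$a_*=\inf\{a>0:\ \mathcal J(a,\beta)>1\},\qquad\inf\emptyset=\infty .$$

Let $a>a_*$. By monotone convergence there are $a'<a$ and a finite $b<\beta$ with $\mathcal J(a',b)>1$. In Algorithm 1 take $i=\lceil a'm\rceil$ and $j=\lceil bm\rceil$, at the time when the skipped block contains $t_0+1$. For large $\gamma$ this pair of windows is available before time $t_0+a\log\gamma$. The windows are drawn from $p_0$ and $p_1$ respectively, with $N_{\rm ref}\sim b\log\gamma$ and $N_{\rm test}\sim a'\log\gamma$.

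Realize the two windows as initial segments of two i.i.d. sequences. Almost surely, the empirical means of $g$ and $g^2$ converge for all $g=w^\top v$ simultaneously. In (D) this is the law of large numbers for the moment matrices. In (K) it follows from weak convergence of the empirical measures, since $g$ is bounded and continuous.

The ridge term tends to zero for each fixed $w$. Hence $\liminf\hat\chi_s\ge\chi_s$ for every $s$, and Fatou's lemma gives

$$\liminf G/\log\gamma\ge\mathcal J(a',b)>1 .$$

An alarm is raised when $G\ge\log\gamma+4\log m+\log\Lambda$. Here $\log\Lambda=o(\log\gamma)$ in probability, which is clear in (D) and is shown in Appendix B for (K). Since also $\mathsf P(T_\gamma\le t_0)\le t_0/\gamma\to0$, we have proved the following.

**Proposition 4.** *Consider setting (K), or setting (D) with finite second moments. For fixed $p_0,p_1$, under (13), and for every $a>a_*$,*

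$$\mathsf P\big(t_0<T_\gamma\le t_0+a\log\gamma\big)\to1 .$$

*In setting (K) with $\beta=\infty$, $a_*=1/\mathrm{KL}(p_1\|p_0)$.*

As an example in (D), suppose the feature mean moves by a Mahalanobis distance $\delta$ and the covariance is unchanged. Then $\chi_s=\delta^2/(1+s(1-s)\delta^2)$, so $a_*\le2/\delta^2+1/2$ when $\beta=\infty$. The optimal constant for known Gaussian laws is $2/\delta^2$.

## 4. Performance comparison

This section compares $G$ first with all rules based on the same moments, and then with all detectors.

### 4.1. Rules based on the two moment matrices

Consider setting (D). Call a nonnegative Borel function $\mathfrak q(A,B)$ *valid* if $\mathsf P(\mathfrak q\le\alpha)\le\alpha$ for all $\alpha\ge0$, whenever the $n$ features are i.i.d. with a finitely supported law on $\mathbb R^L$. Validity implies that $\mathfrak q(A,B)$ is at least the probability of observing exactly $(A,B)$ under any such law. We construct a law that makes this probability large.

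Fix any data set, with decomposition (5). For $c_j>0$, the vector $v_j^\circ=u_j/(e_0^\top u_j)$ has first coordinate $1$. Put $r=\min(N_{\rm test},d)$. Since $\sum_j\lfloor a_j\rfloor\ge N_{\rm test}-r$, there are integers $0\le a_j'\le a_j$ with sum $N_{\rm test}-r$. The remainder

$$A'=A-\sum_ja_j'\,v_j^\circ v_j^{\circ\top}$$

satisfies $0\preceq A'\preceq A$, has rank at most $r$, and has $e_0^\top A'e_0=r$.

Write $A'=UU^\top$ with $U$ of size $d\times r$. As $\|U^\top e_0\|^2=r$, we can multiply $U$ on the right by an orthogonal matrix so that its first row is all ones. Thus $A$ is *exactly* the matrix of a window made of $a_j'$ copies of each $v_j^\circ$ and at most $d$ further points. The same construction applies to $B$, with integers $b_j'$.

Treat the further points as distinct symbols, and let $P$ be the pooled empirical law of the two new windows. Recall that $N$ draws from $P$ have a given type $Q$ with probability at least $(N+1)^{-|\operatorname{supp}Q|}e^{-N\,\mathrm{KL}(Q\|P)}$ [6, Section 11.1]. Each window has at most $2d$ symbols. So under $P$ the pair $(A,B)$ has probability at least

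$$n^{-4d}\exp\Big\{-n\,\mathrm{Ent}(\pi)+\sum_j\ell_0(a_j',b_j')\Big\},$$

where $\ell_0(a,b)=F(a+b)-F(a)-F(b)$ and $F(x)=x\log x$.

For $0\le x'\le x\le n$, convexity gives $-1/e\le F(x-x')\le F(x)-F(x')\le(x-x')\log(en)$. Since $\ell(A,B)=\sum_j\ell_0(a_j,b_j)$, we get

$$\ell(A,B)-\sum_j\ell_0(a_j',b_j')\le2d\log(en)+2d/e .$$

By (6), the probability of $(A,B)$ is at least $e^{-G}(2n)^{-6d}$.

Suppose now that $\mathfrak q$ depends only on $B$ and on the test mean. Let $P_{\rm ref}$ be the empirical law of the new reference window. Take a most probable type of $N_{\rm test}-1$ draws from $P_{\rm ref}$. Choose $x\in\mathbb R^L$ so that these draws, together with $x$, have the observed test mean.

Under the law $(1-1/n)P_{\rm ref}+\delta_x/n$, with probability at least $1/(en)$ only the last test point comes from $\delta_x$. Given this, the two required types each occur with probability at least $n^{-2d}$. Hence $\mathfrak q\ge n^{-4d}/(en)\ge(2n)^{-5d}$.

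Since $\Lambda\le(2n)^{2d}$, we obtain the following proposition.

**Proposition 5.** *In setting (D), every valid $\mathfrak q(A,B)$ satisfies, on every data set,*

$$\log(1/\mathfrak q)\le G+6(L+1)\log(2n),\qquad\text{and hence}\qquad\mathfrak p\le(2n)^{8(L+1)}\,\mathfrak q .$$

*If $\mathfrak q$ depends on the test window only through its mean, then $\log(1/\mathfrak q)\le5(L+1)\log(2n)$.*

Within this class, the test covariance is therefore essential. A rule built from the three moments used in [1] needs $n\ge\frac12\alpha^{-1/(5L+5)}$ samples before it can reject at level $\alpha$. With $G$, a number of samples of order $\log(1/\alpha)$ suffices whenever the feature means differ and the second moments are finite.

Proposition 5 concerns rules valid on all of $\mathbb R^L$. A rule that exploits the range of a particular bounded $\phi$ may do better. This is not so for rules invariant under affine maps of the features, provided the range of $\phi$ has an interior point, since every finite set can then be mapped affinely into that range.

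### 4.2. Delay of arbitrary detectors

We use the standard change of measure argument, as in [3]. For $Q\ll P$, any event $E$ and any real $x$,

$$Q(E)\le e^xP(E)+Q\big(\log(dQ/dP)>x\big).\tag{14}$$

Assume (13), let $T\in\mathcal C_\gamma$, and suppose that $\mathcal J^*(a,\beta)<1$. Let $E=\{t_0<T\le t_0+a\log\gamma\}$, and let $Q$ be the law of the data up to time $t_0+a\log\gamma$. Let $P$ be i.i.d. with law $p_0$ if $\beta=\infty$, and with law $(ap_1+\beta p_0)/(a+\beta)$ otherwise.

Then $P(E)\le a(\log\gamma)/\gamma$. By (3) and the law of large numbers, $\log(dQ/dP)/\log\gamma\to\mathcal J^*(a,\beta)$ in $Q$-probability. Inequality (14) gives $Q(E)\to0$. As $Q(T\le t_0)\le t_0/\gamma$, we conclude that

$$\mathsf P(T\le t_0+a\log\gamma)\to0.\tag{15}$$

Next, $a<a_*$ implies $\mathcal J(a,\beta)<1$. Indeed, $\chi_s$ is either zero for all $s$ or positive for all $s$, and the weight in (2) increases strictly with $a$ for $s$ near $1$. In setting (K), where $\mathcal J=\mathcal J^*$, this proves (15) for all $a<a_*$.

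In setting (D), assume that both feature covariances are nonsingular. Apply (5) to $\mathsf E_{p_1}vv^\top$ and $\mathsf E_{p_0}vv^\top$, so that every $\zeta_j\in(0,1)$. By Section 2.3, the laws with masses $a_j$ and $b_j$ at the points $v_j^\circ$ have $\mathcal J^*$ equal to the original $\mathcal J$.

Their moment matrices lack only the terms of (5) with $c_j=0$. To restore these, fix $i$ with $c_i>0$. For each $j$ with $c_j=0$, move mass from $v_i^\circ$ to each of the two points $v_i^\circ\pm u_j/\sqrt\varepsilon$. The mass moved to each point is $\varepsilon\zeta_j/2$ for the post-change law and $\varepsilon(1-\zeta_j)/2$ for the pre-change law. The moments now match exactly, and by (3) the new $\mathcal J^*(a,\beta)$ tends to $\mathcal J(a,\beta)$ as $\varepsilon\to0$. Thus (15) applies for small $\varepsilon$.

**Proposition 6.** *Assume (13) and let $0<a<a_*$.*

*(i) In setting (K), (15) holds for every family of detectors $T\in\mathcal C_\gamma$. Algorithm 1 is thus first-order optimal for every fixed pair of laws on $\mathbb R^k$.*

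*(ii) In setting (D) with nonsingular feature covariances, there are two finitely supported laws on $\mathbb R^L$, with the same means and covariances, for which (15) holds for every family $T\in\mathcal C_\gamma$ of detectors on $\mathbb R^L$.*

When $\beta=\infty$, the argument uses the false alarm constraint only under the pre-change law. The bound then applies even to detectors that know both laws.

### 4.3. Error exponents

Consider setting (K) and one pair of windows drawn from $p_0$ and $p_1$. Let $n\to\infty$, and in this subsection let $\pi\in(0,1)$ denote the limit of $N_{\rm test}/n$. For a pair of laws $q=(q_0,q_1)$, let $S(q)$ be the value of $\mathcal J^*(\pi,1-\pi)$ at $q$. For $0<\lambda<S(p_0,p_1)$, define

$$R(q)=\pi\,\mathrm{KL}(q_1\|p_1)+(1-\pi)\,\mathrm{KL}(q_0\|p_0),\qquad\mathcal E(\lambda)=\inf\{R(q):S(q)\le\lambda\}.$$

*Upper bound.* For $\eta\in(0,1)$, let $S_\eta(q)$ be $(1-\eta)\mathcal J(\pi,1-\pi)$, computed at $q$ with the penalty $\eta\,w^\top I_0w$ subtracted inside the supremum in (1). For each $s$, this supremum is taken over weakly continuous functions of $q$. By Fatou's lemma, $S_\eta$ is weakly lower semicontinuous. Moreover $S_\eta\uparrow S$ as $\eta\downarrow0$.

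For large $n$ we have $G\ge nS_\eta(\hat p)$, where $\hat p$ is the pair of empirical measures. Hence

$$\{\mathfrak p>e^{-n\lambda}\}\subset\{S_\eta(\hat p)\le\lambda+\eta\}\cup\{\log\Lambda>\eta n\}.$$

The last event is superexponentially rare by Appendix B. By Sanov's theorem in the weak topology [25, Theorem 6.2.10], applied to the two independent windows, the other event has exponent at least $\inf\{R:S_\eta\le\lambda+\eta\}$. The closed sets $\{S_\eta\le\lambda+\eta\}$ decrease to $\{S\le\lambda\}$, and $R$ has compact level sets. These infima therefore increase to $\mathcal E(\lambda)$.

*Lower bound.* Take any tests of level $e^{-n\lambda}$ under all i.i.d. laws, and any $q$ with $S(q)<\lambda$ and $R(q)<\infty$. Apply (14) with the null law $\pi q_1+(1-\pi)q_0$. It shows that under $q$ the tests accept with probability tending to one. A second application of (14) shows that under $(p_0,p_1)$ they accept with probability at least $e^{-nR(q)-o(n)}$.

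It remains to allow $S(q)=\lambda$. If $p_0$ and $p_1$ are mutually singular, then $R(q)<\infty$ forces $S(q)=\mathrm{Ent}(\pi)>\lambda$, so this case does not arise. Otherwise let $\tilde p$ be the law proportional to $\min(p_0,p_1)$. The pair $(\tilde p,\tilde p)$ has $S=0$ and $R<\infty$. Mixing $q$ with a small multiple of this pair and using the convexity of $S$ and $R$ completes the argument.

**Proposition 7.** *In setting (K), with independent windows and $N_{\rm test}/n\to\pi\in(0,1)$, let $p_0,p_1$ be any laws on $\mathbb R^k$ and $0<\lambda<S(p_0,p_1)$. The test that rejects when $\mathfrak p\le e^{-n\lambda}$ has level $e^{-n\lambda}$, and*

$$-\frac1n\log\mathsf P(\mathrm{miss})\to\mathcal E(\lambda).$$

*No sequence of tests with that level under all i.i.d. laws has a larger miss exponent.*

## 5. Conclusion

We showed that the means and covariances of two windows can be treated like two histograms. The statistic $G$ has distribution-free null bounds with the exact exponent. Up to $O(L\log n)$ nats, it contains all the evidence available to non-randomized moment-based rules that are valid for every feature law. With a full Gaussian kernel, it gives the optimal first-order delay and error exponents for every fixed pair of laws, so the choice of bandwidth affects only lower-order terms.

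These terms can matter at practical sample sizes, and we have not evaluated the method numerically. The constants in Propositions 2 and 5 are not optimized. Dependent data, and dictionaries updated from the stream by the coherence rule, are left for future work.

## Appendix A. Proof of the bound (12)

Fix $v_1,\dots,v_n$ and let $M=\sum_iv_iv_i^\top$. For $z\in[0,1]^n$ put $A(z)=\sum_iz_iv_iv_i^\top$, $|z|=\sum_iz_i$, and

$$\Gamma(z)=|z|\log\frac1\pi+(n-|z|)\log\frac1{1-\pi}-\ell\big(A(z),M-A(z)\big)=\sum_jc_j\,\mathrm{kl}(\zeta_j\|\pi).$$

The function $\Gamma$ is convex and nonnegative. It equals $G$ on labelings with $N_{\rm test}$ ones. For $t\in[0,1]$ write $z^{(t)}=tz+(1-t)\pi\mathbf 1$.

*Shrinking the labels.* Let $\psi(u)=(1+u)\log(1+u)-u$ for $u\ge-1$. Taylor's formula gives

$$\psi(tu)=u^2\int_0^1\frac{(t-s)_+}{1-s}\cdot\frac{1-s}{1+su}\,ds .$$

Both factors are nonincreasing in $s$. Chebyshev's integral inequality yields $\psi(tu)\ge c(t)\psi(u)$, where $c(t)=t+(1-t)\log(1-t)$ is increasing.

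Replacing $z$ by $z^{(t)}$ keeps the $u_j$ and replaces $\zeta_j-\pi$ by $t(\zeta_j-\pi)$. Since $\mathrm{kl}(\zeta\|\pi)=\pi\psi(\frac{\zeta-\pi}{\pi})+(1-\pi)\psi(\frac{\pi-\zeta}{1-\pi})$, we get

$$\Gamma(z^{(t)})\ge c(t)\,\Gamma(z).\tag{A.1}$$

*Independent labels.* Let $Z'$ have independent Bernoulli$(\pi)$ entries. Take $\varepsilon\in(0,1/2]$ and $\sigma=\varepsilon/(1-\varepsilon)$. Apply Proposition 1 with $A_0=\sigma\pi M$ and $B_0=\sigma(1-\pi)M$.

Then $\ell(A_0,B_0)=\sigma n\,\mathrm{Ent}(\pi)$ and $A_0+A(z)=(1+\sigma)A(z^{(1-\varepsilon)})$. By homogeneity, the sum in Proposition 1 equals $\mathsf E\exp\{(1+\sigma)\Gamma(Z'^{(1-\varepsilon)})\}$. On the range of $M$, (11) holds for every $i\ge1$, so the product is at most $((1+\sigma)/\sigma)^d$. Thus

$$\mathsf E\exp\Gamma\big(Z'^{(1-\varepsilon)}\big)\le\varepsilon^{-d}.\tag{A.2}$$

*Fixed window lengths.* Let $Z$ be uniform among labelings with $N_{\rm test}$ ones, and let $P_*=\mathsf P(|Z'|=N_{\rm test})$.

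If $P_*\ge\varepsilon$, conditioning in (A.2) gives $\mathsf E\exp\Gamma(Z^{(1-\varepsilon)})\le\varepsilon^{-d-1}$.

If $P_*<\varepsilon$, construct $Z'$ from $Z$ as follows. Draw $Y\sim\mathrm{Bin}(n,\pi)$ independently, and flip uniformly chosen zeros, or uniformly chosen ones, until there are $Y$ ones. Since $N_{\rm test}=n\pi$, de Moivre's mean deviation formula gives

$$\mathsf E(Y-n\pi)_+=\mathsf E(n\pi-Y)_+=n\pi(1-\pi)P_* .$$

Hence $\mathsf E[Z'\mid Z]=Z^{(1-P_*)}$. Jensen's inequality and (A.2) give $\mathsf E\exp\Gamma(Z^{(t)})\le\varepsilon^{-d}$ with $t=(1-\varepsilon)(1-P_*)\ge1-2\varepsilon$.

In both cases, (A.1) with $\eta=2\varepsilon\in(0,1]$ yields

$$\mathsf E\exp\big\{(1-\eta\log(e/\eta))\,G\big\}\le(2/\eta)^{L+2}.$$

For $x\ge1$ choose $\eta=1/(x\log(ex))$, so that $x\eta\log(e/\eta)\le1+1/e$. Markov's inequality and $2e^{1+1/e}<8$ give (12).

## Appendix B. Size of $\Lambda$ for the Gaussian kernel

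Let $\Pi_j$ be the projection onto the first $j$ vectors of an orthonormal basis of $\mathcal H$. Put $\rho_j(y)=\|\phi(y)-\Pi_j\phi(y)\|^2$. Then $0\le\rho_j\le1$, and $\rho_j\to0$ pointwise.

The matrix $K$ has the same nonzero eigenvalues as $\sum_i\phi(y_i)\phi(y_i)^\top$. The largest $j$ are each at most $n$. By Ky Fan's principle, the others sum to at most $\sum_i\rho_j(y_i)$. Therefore

$$\log\det\Big(I+\frac K{2\nu}\Big)\le j\log\Big(1+\frac n{2\nu}\Big)+\frac1{2\nu}\sum_i\rho_j(y_i).$$

Let the $y_i$ be independent, each with law $p_0$ or $p_1$, and let $\eta,t>0$. By dominated convergence we can choose $j$ with $\mathsf Ee^{t\rho_j}\le2$ under both laws. Then $\mathsf P(\sum_i\rho_j(y_i)>\nu\eta n)\le(2e^{-t\nu\eta})^n$. Outside this event, $\log\Lambda\le\eta n/2+o(n)$. Since $t$ is arbitrary,

$$\frac1n\log\mathsf P(\log\Lambda>\eta n)\to-\infty\qquad\text{for every }\eta>0 .$$
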